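# A SHARP DAMPING THRESHOLD FOR NETWORKS OF REWARD-INACTION LEARNING AUTOMATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A three layer network of five learning automata is constructed for which the associated ODE converges to a stable local maximum. Nevertheless, with probability tending to one as the learning parameter tends to zero, the linear reward-inaction algorithm converges to a point violating the first order necessary conditions. The algorithm is then damped by a power α of the action probabilities, with 0 ≤ α < 1. It is shown that the first order conditions are attained with probability tending to one, for every network, pattern distribution and interior starting point, if and only if α > 1/2. A second example shows that no α in this range guarantees a local maximum.

## 1. Introduction

Thathachar and Phansalkar [1] train a three layer pattern classifier with teams of Learning Automata (LA). First layer automata choose the weights of threshold units from finite sets. Second layer automata choose which of these units enter each AND unit, an empty AND being 1. The third layer is a fixed OR. Every LA receives the signal r = 1 after a correct classification and r = 0 otherwise, and uses the L_RI algorithm with learning parameter b.

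In [1] the algorithm is approximated by an ODE, and convergence of the ODE to a local maximum is taken to imply the same for the algorithm when b is small. The corresponding inference for Nash equilibria of common payoff games is drawn in [2]. The inference is examined here.

For a single LA, the probability of converging to an inferior action does vanish with b [3]. In games, the algorithm and the ODE can behave differently over infinite time [4], and at a fixed step size non-Nash limits cannot be excluded (see [5]). These facts leave open whether such limits become improbable as b → 0 under a common payoff.

The examples below use random movement among equally good actions. Related effects have been studied in evolutionary games [6] and in distribution-based search [7]. Two deviations that are profitable against opposite actions, but unprofitable on average, also appear in an example for regret matching [8, Proposition 9].

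**Notation.** There are n automata, each with finitely many and at least two actions. Actions of different LA are regarded as distinct, and p_u is the probability of action u. A *profile* **a** consists of one action for each LA, and is identified with a vertex of the state space. Patterns arrive independently. Define

$$R(\mathbf a)=\Pr\{r=1\mid \mathbf a\},\qquad f(p)=E[r\mid p],\qquad f_u(p)=E[r\mid p,\ u\text{ is played}]. \tag{1.1}$$

The functions f and f_u are multilinear, and 1 − f is the probability of misclassification. A vertex v is an *equilibrium* if

$$f_u(v)\le f(v)\quad\text{for all }u. \tag{1.2}$$

At a vertex, (1.2) is the First Order Necessary Kuhn Tucker (FONKT) condition of [1]. It also says that v is a pure Nash equilibrium.

Throughout, all LA use the same b. The initial state p(0) is fixed, has positive coordinates, and has f₀ = f(p(0)) > 0. This excludes only the case R ≡ 0, in which every state is optimal.

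Section 2 treats arbitrary R with values in [0,1], and so covers every network. Section 3 gives the examples and Section 4 the conclusions.

## 2. ALGORITHM AND ANALYSIS

Fix 0 ≤ α < 1 and 0 < b < 1. An LA which has played action a sets

$$p_u(k+1)=p_u(k)\,\big[1-b\,r(k)\,(p_a(k)p_u(k))^{\alpha}\big]\qquad(u\ne a), \tag{2.1}$$

and gives the removed mass to a. The case α = 0 is L_RI. The other cases are absolutely expedient schemes of the kind considered in [9]. Step sizes depending on the action probabilities are used for a single learner in [10]. All coordinates remain positive under (2.1).

Below, Δ is the increment in one step, and its moments are conditional on the current state. Positive constants c, C are independent of b and of the state, and may change from line to line. In sums involving u and d, both actions belong to the same LA.

Put t_u = Δp_u/p_u. Then

$$t_u=b\,r\,p_u^{\alpha-1}\sum_{d\ne u}p_d^{1+\alpha}\ \text{ if $u$ is played},\qquad t_u=-b\,r\,(p_ap_u)^\alpha\ \text{ if $a\neq u$ is played}. \tag{2.2}$$

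Consequently

$$Et_u=b\,p_u^{\alpha}m_u,\qquad Et_u^2\le 2b^2p_u^{2\alpha-1},\qquad\text{where } m_u=\sum_d p_d^{1+\alpha}(f_u-f_d). \tag{2.3}$$

The associated ODE, which for α = 0 is that of [1], is

$$\dot p_u=p_u^{1+\alpha}m_u. \tag{2.4}$$

Its right side is Lipschitz and the steps are O(b). By the usual martingale and Gronwall estimates, p(⌊s/b⌋) therefore tends in probability to the solution at time s, for each fixed s.

The first lemma is a quantitative form of the monotonicity of expected payoff, which is classical for L_RI teams [3]. Let ν be the largest value of (p_u p_d)^α with u ≠ d, and let

$$A=E\Delta f,\qquad D=\sum_{\{u,d\}}(p_up_d)^{1+\alpha}(f_u-f_d)^2 .$$

**Lemma 2.1:**

(a) A ≥ bD, E(Δf)² ≤ bνA and |Δf| ≤ nb.

(b) If $bp_u^{\alpha-1}\le\varepsilon\le1$ for all u, then (Δf)² ≤ CεA.

(c) From any state, the probability that f ever lies x or more below its present value is at most $e^{-x/(nb)}$.

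**Proof:** Inner products are taken with respect to the current probabilities. For a function ψ of the action of the ith LA, let P_iψ be its mean, and let

$$(K_i\psi)(a)=\sum_d p_d(p_ap_d)^\alpha(\psi_a-\psi_d).$$

This operator is self-adjoint, annihilates constants, and satisfies

$$0\le\langle\psi,K_i\psi\rangle=\sum_{\{u,d\}}(p_up_d)^{1+\alpha}(\psi_u-\psi_d)^2\le\nu\operatorname{Var}\psi. \tag{2.5}$$

A rewarded play of a changes the mean of ψ by b(K_iψ)(a). Hence every multilinear g, identified with its values at the vertices, satisfies

$$\Delta g=r\,(Tg)(\mathbf a),\qquad T=\bigotimes_i(P_i+bK_i)-\bigotimes_iP_i .$$

If 0 ≤ g ≤ 1 then |Tg| ≤ nb, since each LA moves by at most b in total variation.

Expand T into its 2ⁿ − 1 terms. They are positive semidefinite, have mutually orthogonal ranges, and have norm at most bν. Now A = ⟨R,TR⟩, and the terms with a single K_i contribute bD. Also E(Δf)² ≤ ⟨R,T²R⟩ ≤ bνA. This proves (a).

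Let π be the probability of the profile **a** and χ its indicator. Since $\langle 1_a,K_i1_a\rangle\le p_a^{1+\alpha}$, the Cauchy–Schwarz inequality gives

$$\pi^2(TR)(\mathbf a)^2\le\langle\chi,T\chi\rangle A\le\pi^2\big((1+\varepsilon)^n-1\big)A .$$

This proves (b).

By (a) and the inequality e^{−x} ≤ 1 − x + x² for |x| ≤ 1, the process $e^{-f/(nb)}$ is a supermartingale. The maximal inequality gives (c). ∎

Choose a nonempty set of *inside* actions for each LA, and call the others *outside*. The states supported on inside actions form a face F. The face is *flat* if R has the same value R_F > 0 at all its vertices. Put

$$X=\sum_{u\text{ outside}}p_u,\qquad S=\sum_{u\text{ outside}}p_u^{1-\alpha}.$$

The probability that some outside action is played lies between X/n and X. If F is flat, every multilinear g with values in [0,1] satisfies

$$|E\Delta g|=|\langle R-R_F,Tg\rangle|\le nbX. \tag{2.6}$$

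**Lemma 2.2:** Let F be flat.

(a) Almost surely on the event Σ_k X(k) < ∞, p(k) converges to a vertex of F.

(b) From a state with X ≤ 1/2, the probability that no outside action is ever played is at least $e^{-CS/b}$. On this event p(k) almost surely converges to a vertex of F.

(c) Suppose that all vertices of F are equilibria. From states with $X=o(b^{1/(2-\alpha)})$, p(k) converges to a vertex of F with probability 1 − o(1).

**Proof:** (a) Stop the process when ΣX(k) exceeds a given constant. By (2.6), each coordinate is then a bounded martingale plus an absolutely convergent series. Hence p(k) converges on the stated event, and its limit lies in F.

Suppose that the limit is not a vertex. Rewarded profiles in its support eventually have probability bounded below, so they occur infinitely often. Each moves p by an amount bounded below, which contradicts convergence.

(b) Condition on an inside profile being played. Then X does not increase, and the reward probability is R_F. A reward lowers each outside $p_u^{1-\alpha}$ by at least $(1-\alpha)bp_a^\alpha p_u$. Each LA has an inside action of probability at least c, so the conditional mean decrease of S is at least cbX.

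For large C, the conditional mean of $e^{-CS/b}$ is therefore multiplied by at least 1 + 2X. Since (1 − X)(1 + 2X) ≥ 1, the process

$$e^{-CS/b}\,1\{\text{no outside action has yet been played}\}$$

is a submartingale. It is dominated by the indicator, which gives the bound. On the event in question ΣX(k) < ∞, by the conditional Borel–Cantelli lemma, and (a) applies.

(c) Let η = (1 − α)/2 and $\delta=c_1b^{1/(2-\alpha)}$, with c₁ small. Suppose that X ≤ δ and that u is outside. For t > −1,

$$(1+t)^\eta\le1+\eta t-c\min(t_+,t_+^2).$$

The hypothesis gives f_u ≤ R_F + X, while |f_d − R_F| ≤ X for inside d. Thus m_u ≤ 3δ.

If f_u < R_F/2, then in fact m_u ≤ −c. Otherwise $t_u\ge cbp_u^{\alpha-1}$ with probability at least cp_u, so that for small b

$$E\min\big((t_u)_+,(t_u)_+^2\big)\ge cbp_u^\alpha\min(1,b\delta^{\alpha-1})=c\,c_1^{\alpha-2}\,b\delta p_u^\alpha .$$

In both cases, $E(1+t_u)^\eta\le1-b\delta p_u^\alpha$ when c₁ and then b are small.

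Since α + η ≤ 1, the sum $W=\sum_{u\text{ outside}}p_u^\eta$ satisfies EΔW ≤ −bδX while X ≤ δ. Initially W = o(δ^η), whereas X > δ implies W > δ^η. So X stays at most δ forever with probability 1 − o(1). The same drift bound makes ΣX(k) finite on this event, and (a) applies. ∎

**Theorem 2.1:** Let F be flat. Suppose that the solution of (2.4) from p(0) converges to p\* ∈ F, and that f_u(p\*) < R_F for every outside u. The following hold as b → 0.

(a) If α < 1/2, then $\Pr\{p(k)\to v\}\to\prod_i p^*_{v_i}$ for each vertex v of F.

(b) If α = 1/2, the probability of convergence to a vertex of F is bounded away from zero.

(c) If all vertices of F are equilibria, that probability tends to one for every α < 1.

**Proof:** Put γ = max(α, 1/4) and fix η > 0. On a ball of sufficiently small radius ρ ≤ η about p\*, every outside u has m_u ≤ −c. On this ball, (2.3) and the concavity of S give

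$$E\Delta X\le-cbX^{1+\gamma},\qquad E\Delta S\le-cbX. \tag{2.7}$$

Let k₀ = ⌊s₀/b⌋ and k₁ = ⌊s₁/b²⌋. Let τ be the first time from k₀ onwards at which p is outside the ball.

By (2.6) and (2.7), the expected total absolute drift of p between k₀ and τ is at most C·ES(k₀). Its martingale part up to k₁ has variance at most Cs₁. Thus

$$\Pr\{\tau\le k_1\}\le\Pr\{|p(k_0)-p^*|>\rho/3\}+C\,ES(k_0)/\rho+Cs_1/\rho^2 .$$

This is below η/2 if s₀ is large, s₁ is small, and then b is small.

By (2.7) and Jensen's inequality, x_k = E[X(k); k < τ] satisfies $x_{k+1}\le x_k-cbx_k^{1+\gamma}$. So $x_k^{-\gamma}$ increases by at least cb in each step, and $x_{k_1}=O(b^{1/\gamma})$. By Markov's inequality, with probability at least 1 − η,

$$|p(k_1)-p^*|\le\eta\quad\text{and}\quad X(k_1)\le C_\eta b^{1/\gamma}. \tag{2.8}$$

Part (c) follows from Lemma 2.2(c), since 1/γ > 1/(2 − α) and η is arbitrary. If α = 1/2, then (2.8) gives S(k₁) = O(b), and part (b) follows from Lemma 2.2(b).

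If α < 1/2, then (2.8) gives S(k₁) = o(b). With conditional probability 1 − o(1), no outside action is played again. The expected sum of X(k) from k₁ up to and including the first such play is at most n. By (2.6), the expected total drift of $g(p)=\prod_ip_{v_i}$ over this period is at most n²b in absolute value.

If no such play occurs, g tends to the indicator of convergence to v. The conditional probability of convergence to v is therefore g(p(k₁)) + o(1). Letting η → 0 proves (a). ∎

**Comment:** Informally, equally good actions are decided between by chance in about b^{−2} steps. An inferior action is lost for good in about b^{−1/(1−α)} steps, up to a logarithm when α = 0. The two times cross at α = 1/2. A converse must exclude every other way in which a network could delay the algorithm. This is the purpose of the next three lemmas.

For the rest of this section let 1/2 < α < 1. Fix β ∈ (α, 1) and Θ ∈ (1, 1/β), and put ω = 1 − βΘ.

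Call one most probable action of each LA *leading*, and the others *minor*. Define

$$Q=\sum_{u\text{ minor}}p_u^{1-\alpha},\qquad N=Q^{1/(1-\alpha)},\qquad h=bN^\alpha,\qquad\sigma=b^2N^{2\alpha-1}.$$

Thus N is at least the sum of the minor probabilities, and at most C times the largest of them. Define G ≥ 0 by A = hσG². Lemma 2.1(a) gives

$$D\le b^2N^{3\alpha-1}G^2. \tag{2.9}$$

A state is *regular* if f ≥ f₀/2 and $bp_u^{\alpha-1}\le\varepsilon$ for all u, where ε is a small constant. At such a state |t_u| ≤ ε and $bN^{\alpha-1}\le\varepsilon$.

**Lemma 2.3:** Put ξ = Δf/h and ζ = Δh/h. There are constants κ ∈ (0,1) and C such that, for all sufficiently small ε, every regular state satisfies

$$E\xi=\sigma G^2,\qquad E\xi^2\le\sigma G^2,\qquad|\xi|\le C\varepsilon G, \tag{2.10a}$$

$$E\zeta\le\sigma(\beta G-\kappa),\qquad E\zeta^2\le C\sigma,\qquad|\zeta|\le\varepsilon. \tag{2.10b}$$

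**Proof:** Since bν ≤ h and σ/h ≤ ε, (2.10a) follows from Lemma 2.1.

Note that Q is the minimum, over profiles v, of $\sum_{u\notin v}p_u^{1-\alpha}$. Hence |t_u| ≤ ε gives |ζ| ≤ ε. The change in a leading probability is minus the sum of the minor changes in that LA, so

$$|\zeta|\le C|\Delta Q|/Q\le CQ^{-1}\sum_{u\text{ minor}}p_u^{1-\alpha}|t_u| .$$

By (2.3), Eζ² ≤ Cb²N/Q² = Cσ.

For minor u put $\theta_u=p_u^{1-\alpha}/Q$. The minimum property and Jensen's inequality, with α/(1 − α) ≥ 1, give

$$1+\zeta\le\Big(\sum\theta_u(1+t_u)^{1-\alpha}\Big)^{\frac{\alpha}{1-\alpha}}\le\sum\theta_u(1+t_u)^\alpha\le1+\alpha\sum\theta_ut_u-c\sum\theta_ut_u^2 .$$

To bound the linear term, let $\psi_u=p_u^{-\alpha}$ on minor actions and ψ_u = 0 on leading ones. The forms (2.5) of ψ add up to at most $\sum p_u^{1+\alpha}\psi_u^2=Q$. By Cauchy–Schwarz and (2.9),

$$E\sum\theta_ut_u=\frac bQ\sum_{\{u,d\}}(p_up_d)^{1+\alpha}(\psi_u-\psi_d)(f_u-f_d)\le b\sqrt{D/Q}\le\sigma G .$$

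For the quadratic term, let u be the most probable minor action. Then θ_u ≥ c, and (2.2) gives Et_u² ≥ cf_uσ. Since $f_u-f=\sum_dp_d(f_u-f_d)$, Cauchy–Schwarz also gives

$$(f_u-f)^2\le CD/p_u^{1+\alpha}\le C\varepsilon^2G^2 .$$

Therefore Eζ ≤ (α + Cε)σG − cf₀σ, which proves the lemma. ∎

The next lemma is an inequality of Bochnak–Łojasiewicz type. It is essential that its constant can be taken close to one.

**Lemma 2.4:** Each λ ∈ [0,1] lies in an open interval I_λ, independent of b, such that |f − λ| ≤ ΘhG whenever f ∈ I_λ.

**Proof:** First let w be a polynomial with w(0) = 0, and let 1 < Θ′ < Θ. Then, near 0,

$$|w(x)|\le\Theta'\sum_u|x_u\partial_uw(x)|. \tag{2.11}$$

To see this, use the curve selection lemma [11]: a point in the closure of a semialgebraic set is the initial point of a real analytic arc which thereafter lies in the set. If (2.11) failed arbitrarily near 0, it would fail along such an arc x(s).

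Let j and j_u be the orders of vanishing of w(x(s)) and x_u(s), omitting coordinates that are identically zero. Applying s·d/ds gives

$$(j+o(1))\,w=\sum_u(j_u+o(1))\,x_u\partial_uw .$$

The terms with j_u > j are o(|w|). Hence |w| ≤ (1 + o(1))Σ|x_u∂_u w|, a contradiction.

Now let f(p⁰) = λ. Eliminate the probabilities of the leading actions of p⁰, and write u′ for the eliminated action in the LA of u. Apply (2.11) to w = f − λ with x_u = p_u − p⁰_u. Here ∂_u w = f_u − f_{u′}, so

$$(f-\lambda)^2\le\Theta'^2D\sum_u\frac{x_u^2}{(p_up_{u'})^{1+\alpha}} .$$

If p⁰ is a vertex, the sum is (1 + o(1))Q as p → p⁰. Otherwise the sum tends to zero, while Q has a positive limit. In both cases, (2.9) gives (f − λ)² ≤ Θ²QD ≤ Θ²h²G² near p⁰.

By compactness, these neighbourhoods cover all states at which f is sufficiently close to λ. ∎

The following Lyapunov function is built from the quotient of f − λ by a power of the distance to the vertices. Such quotients are used for deterministic gradient flows in [12].

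**Lemma 2.5:** There is a function Φ, with |Φ(y)| ≤ C log(2 + |y|), such that the following holds for all sufficiently small ε. If

$$y=(f-\lambda)/h,\qquad V=\Phi(y)-\log h,$$

then EΔV ≥ cσ at every regular state with f ∈ I_λ.

**Proof:** By Lemma 2.4, |y| ≤ ΘG. Also

$$\Delta y=\frac{\xi-y\zeta}{1+\zeta}=\xi-y\zeta-\zeta\Delta y .$$

Thus (2.10) gives

$$|\Delta y|\le C\varepsilon G,\qquad E(\Delta y)^2\le C\sigma G^2,\qquad|E\zeta\Delta y|\le C\sigma G. \tag{2.12}$$

For large constants Y and Λ, put y₁ = κ − 1/Λ, and let Φ be a primitive of

$$\varphi(y)=\begin{cases}1/(\kappa-y),&y\le y_1,\\ \Lambda e^{\Lambda(y-y_1)},&y_1\le y\le Y,\\ \varphi(Y)\,Y/y,&y\ge Y.\end{cases}$$

This Φ has the required growth. Write φ for φ(y), and let

$$B=\Phi(y+\Delta y)-\Phi(y)-\varphi\Delta y,\qquad\Gamma=E(B-\varphi\zeta\Delta y).$$

Since 1 + yφ > 0 and log(1 + ζ) ≤ ζ,

$$E\Delta V\ge\sigma\big[\varphi G^2+(1+y\varphi)(\kappa-\beta G)\big]+\Gamma. \tag{2.13}$$

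The function φ(s)·max(s, Y) is nondecreasing, which implies B ≥ −φ(Δy)²/(2Y). By (2.12), Γ ≥ −Cφσ(G²/Y + G), with C independent of Y and Λ. Choose G₀, and then Y ≥ ΘG₀ + 1, so that

$$\Gamma\ge-\omega\varphi\sigma G^2/4\quad\text{whenever }G>G_0. \tag{2.14}$$

Next choose Λ ≥ 4/κ as large as is needed in Case 2 below. Finally take ε so small that |Δy| ≤ 1/Λ whenever G ≤ G₀.

*Case 1: y ≤ κ − 2/Λ.* Here 1 + yφ = κφ, so the bracket in (2.13) is at least φ(G² + κ²)/2. If G > G₀, apply (2.14).

If G ≤ G₀, then V = const − log(κh − f + λ) both before and after the step. Convexity gives ΔV ≥ φ(ξ − κζ), so (2.13) holds with Γ omitted.

In either event,

$$E\Delta V\ge\frac{\sigma\varphi(G^2+\kappa^2)}4\ge\frac{\sigma(G^2+\kappa^2)}{4(\kappa+\Theta G)}\ge c\sigma .$$

*Case 2: y > κ − 2/Λ.* Now κ/2 ≤ y ≤ ΘG, so the bracket is at least

$$\omega\varphi G^2-G+\kappa+\kappa^2\varphi/2 .$$

If y ≤ Y then φ ≥ Λ/2, and if y > Y then φG ≥ Λ/Θ. For large Λ, either bound gives G ≤ (ωφG² + κ)/2. The bracket is then at least

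$$\kappa/2+\varphi(\omega G^2+\kappa^2)/2 .$$

If G > G₀, (2.14) finishes the proof.

If G ≤ G₀, the step stays within [κ − 3/Λ, Y], where Λ/3 ≤ (log φ)′ ≤ Λ. So φ′ ≥ Λφ(y)/9 along the step, and

$$B-\varphi\zeta\Delta y\ge\varphi\big(\Lambda(\Delta y)^2/18-\zeta\Delta y\big)\ge-5\varphi\zeta^2/\Lambda .$$

Hence Γ ≥ −Cφσ/Λ ≥ −κ²φσ/2 for large Λ, and EΔV ≥ κσ/2. ∎

**Theorem 2.2:** Let 1/2 < α < 1. For every R ≢ 0 and every interior p(0), the probability that p(k) converges to an equilibrium vertex tends to one as b → 0.

**Proof:** Choose ρ > 0 small enough for two properties to hold. A step from a state with N < ρ does not change the leading profile v. If moreover v is not an equilibrium, some action u depending only on v has m_u ≥ c throughout this neighbourhood of v.

At regular states, (2.3) and Taylor's formula give

$$E\Delta p_u^{-\alpha}\le b(-\alpha m_u+C\varepsilon). \tag{2.15}$$

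Fix ε so small that Lemma 2.5 holds and that (2.15) is at most −cb for the actions just selected. The sum $H=\sum_up_u^{-\alpha}$ over all actions satisfies EΔH ≤ Cb.

By compactness, there is γ > 0 such that each interval [x − γ, x + γ], with x ∈ [0,1], lies in some I_λ.

*Stages.* Divide the run into stages as follows. The division stops with *failure* at the first irregular state, which also ends the current stage. It stops with *success* if a stage would begin at a regular state with N ≤ b² whose leading profile is an equilibrium. Otherwise there are two types of stage.

- **Type I** begins with N > b². It ends when N ≤ b², or when f has moved by more than γ from its value at the start of the stage.
- **Type II** begins with N ≤ b² and a leading profile v which is not an equilibrium. It ends when N ≥ ρ or f ≥ f(v) + a₀b, where a₀ = κρ^α/2.

During a type I stage, Lemma 2.5 applies with a single λ, and σ ≥ b^{4α}. Also |V| ≤ C log(1/b), including at the final state. The expected duration is thus at most Cb^{−4α} log(1/b).

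By (2.15), the expected duration of a type II stage is at most CH/b, with H evaluated at its start.

*Failure is unlikely within a fixed number J of stages.* Let H_j be the value of H after j stages, held constant once the division has stopped. The duration bounds give

$$EH_{j+1}\le C\,EH_j+Cb^{1-4\alpha}\log(1/b).$$

A violation of $bp_u^{\alpha-1}\le\varepsilon$ forces $H>(\varepsilon/b)^{\alpha/(1-\alpha)}$. By Markov's inequality, its probability within J stages is at most

$$C_J\,b^{1-4\alpha+\alpha/(1-\alpha)}\log(1/b)=C_J\,b^{(2\alpha-1)^2/(1-\alpha)}\log(1/b)\to0. \tag{2.16}$$

By Lemma 2.1(c), the probability that f ever falls below f₀/2 also tends to zero.

*There are few type II stages.* During such a stage put U = f − f(v) − κh. By (2.10),

$$E\Delta U\ge h\sigma(G^2-\kappa\beta G+\kappa^2)\ge0 .$$

Initially U ≥ −2b², and U ≤ (a₀ + n)b throughout. If the stage ends at a regular state with f < f(v) + a₀b, then N ≥ ρ and so U ≤ −a₀b. By optional stopping, this outcome has probability at most 1 − c.

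In the other outcomes, either the division stops or f ≥ f(v) + a₀b. In the latter case, Lemma 2.1(c) shows that f stays above f(v) + a₀b/2 forever with probability at least $1-e^{-a_0/(2n)}$. For small b this excludes another type II stage at v, which would require f ≤ f(v) + b².

Each type II stage at v is therefore the last one at v with conditional probability at least c. The expected total number of type II stages is at most C.

*Conclusion.* By Lemma 2.1(c), with probability 1 − o(1) none of the first J stages lowers f by √b. Then at most 2/γ of them are type I stages ending by a movement of f. Every other type I stage either stops the division or is followed by a type II stage. By Markov's inequality, the division continues beyond J stages with probability at most C/J + o(1).

Hence success has probability at least 1 − C/J − o(1). At success, the leading profile v is an equilibrium with f(v) > 0, and the face {v} has X ≤ b². Lemma 2.2(c) gives convergence to v with conditional probability 1 − o(1). Let b → 0 and then J → ∞. ∎

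## 3. EXAMPLES

Let ℓ be 1 or 2. The network has one unit in each layer, and 2ℓ + 3 automata with two actions each. The first layer automata choose

$$w_0\in\{-1,1\},\qquad w_1,\dots,w_{2\ell}\in\{0,1\},$$

and a threshold weight from {−3/2, −5/4}. The second layer automaton chooses z₁₁ ∈ {0,1}. The network outputs the first layer bit if z₁₁ = 1, and outputs 1 otherwise.

Let e₀, …, e_{2ℓ} be the coordinate vectors and let μ = 1/(8ℓ + 1). Table 1 gives the patterns, with their final constant coordinate omitted.

| Pattern | Class | Probability | First layer output is 1 exactly when |
|---|---|---|---|
| (2/ℓ)(e₁ + … + e_{2ℓ}) | 1 | μ | w₁ + … + w_{2ℓ} ≥ ℓ |
| e_j − e₀, for 1 ≤ j ≤ ℓ | 0 | 4μ each | w_j = 1 and w₀ = −1 |
| e_j + e₀, for ℓ < j ≤ 2ℓ | 0 | 4μ each | w_j = 1 and w₀ = 1 |

Table 1

Let F be the face z₁₁ = 1, w₁ = … = w_{2ℓ} = 0. On F the output is always 0, so F is flat with R_F = 1 − μ.

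**Theorem 3.1:** Start from uniform probabilities. For both values of ℓ and all 0 ≤ α < 1, the ODE (2.4) converges to a Lyapunov stable local maximum of f. The following hold as b → 0.

(a) Let ℓ = 1 and α < 1/2. With probability tending to one, the algorithm converges to a vertex with error 1/9, at which a change of one weight gives error zero. This vertex violates the FONKT conditions.

(b) Let ℓ = 1 and α = 1/2. The same event has probability bounded away from zero.

(c) Let ℓ = 2 and α < 1. With probability tending to one, the algorithm converges to a vertex which is not a local maximum of f.

**Proof:** For an LA with two actions u and d, the ODE is

$$\dot p_u=(p_up_d)^{1+\alpha}(f_u-f_d).$$

The function R is unchanged when w₀ is negated and w_j is exchanged with w_{j+ℓ} for 1 ≤ j ≤ ℓ. So w₀ remains uniform along the solution. The threshold weight has no effect on R and also remains uniform.

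When z₁₁ = 1, at least ℓ of the class 0 patterns are classified correctly. The advantage of z₁₁ = 1 over z₁₁ = 0 is therefore at least (4ℓ − 1)μ, and its probability q increases to one.

For j ≥ 1, the advantage of w_j = 1 over w_j = 0 is at most q(μ − 4μ/2) ≤ −μ/2. Hence the solution converges to the centre p\* of F, and f_u(p\*) < R_F for every outside u.

Near p\*,

$$f=R_F+\sum_{u\text{ outside}}p_u(f_u-R_F)+O(X^2)\le R_F,$$

so p\* is a local maximum. Along solutions near p\*,

$$|\dot p|\le CX\le-C\dot S. \tag{3.1}$$

A solution starting sufficiently near p\* thus has total length at most CS. This proves stability.

At a vertex of F with w₀ = 1, switching on w₁, …, w_ℓ gives error zero. If w₀ = −1, the other ℓ weights do the same. For ℓ = 1, parts (a) and (b) now follow from Theorem 2.1.

For ℓ = 2, no single weight change classifies the class 1 pattern correctly, and z₁₁ = 0 is worse than z₁₁ = 1. So all vertices of F are equilibria. However, giving the two appropriate weights probability x each raises f by μx². No vertex of F is a local maximum, and (c) follows from Theorem 2.1(c). ∎

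**Comment:** The violation of the FONKT conditions in (a) and (b) does not depend on exact symmetry. Perturb p(0) slightly, and perturb R slightly while keeping it constant on F. The solution still enters a small neighbourhood of p\*. There (3.1) holds with uniform constants, so the solution converges to a nearby point of F and Theorem 2.1 applies. The vertices of F remain non-equilibria.

Constancy on F comes from the network itself, since every vertex of F implements the same classifier. One may therefore spread the patterns over small balls, perturb their probabilities, and add a little label noise.

The same failure occurs in the example simulated in [1, Section 3]. There, the probability of class 1 is 0.8 on the region

$$\{x_1>3/4\}\cup\{x_1>1/4,\ x_2>1/2\}$$

of the unit square, and 0.2 elsewhere. The network has three first layer units and two AND units.

**Theorem 3.2:** In that example, let the patterns be uniformly distributed and let all LA use L_RI with the same b. For every p(0) in a nonempty open set, the probability of converging to a vertex violating the FONKT conditions has a positive limit as b → 0.

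**Proof:** Let F be the face on which the first AND unit has no inputs. On F the output is always 1, and R_F = 1/2.

Let v⁰ be the vertex of F at which all three first layer units have weights (−1, 0, 1/2) and the second AND unit uses all of them. Playing one outside action at v⁰ gives the classifier 1{x₁ < 1/2}, whose reward probability is 0.35 < R_F.

Thus (3.1) holds near v⁰. Every interior solution starting sufficiently near v⁰ converges to a point p\* ∈ F satisfying the hypotheses of Theorem 2.1. For inside actions d we have |ṗ_d| ≤ Cp_dX, and X is integrable by (3.1). So every inside coordinate of p\* is positive.

Change the third unit of v⁰ to (1, 0, −3/4). The result is a vertex of F. Connecting that unit to the first AND unit gives the classifier 1{x₁ > 3/4}, with reward probability 0.65. This vertex is therefore not an equilibrium, and Theorem 2.1(a) completes the proof. ∎

**Comment:** These initial states differ from those used in [1], which favour the optimal actions.

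## 4. CONCLUSIONS

Convergence of the ODE to a stable local maximum does not give even the first order conditions for the L_RI network, however small b is. Completing the stability analysis of the ODE in [1] therefore cannot give a general convergence theorem for the algorithm.

Among the schemes (2.1) with 0 ≤ α < 1, the first order conclusion holds for every network exactly when α > 1/2. No genericity or isolation of equilibria is needed for this. The stronger conclusion, convergence to a local maximum, fails throughout the family.

These results concern a fixed network with a common learning parameter tending to zero. Exponents α ≥ 1 and bounds uniform in the size of the network have not been treated.
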